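\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\pl}{\widetilde O(1)}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cS}{\mathcal S}
\newcommand{\hG}{\widehat G}

\title{A Polylogarithmic Utilization Bound for No-wait Routing and Scheduling in Arbitrary Full-Duplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A no-wait schedule for a time-sensitive network never stores a frame in a switch. On a daisy chain with power-of-two periods this restriction costs no capacity. We determine its cost on arbitrary topologies, up to the exponent of a logarithm. We assume full-duplex links, equal forwarding times, and a scheduler that chooses one loop-free route for each stream. We prove that on every $n$-node network, every set of streams of utilization at most $1/(\log 2n)^{c}$ has a no-wait schedule, where $c$ is an absolute constant. The periods need not be harmonic and may be far shorter than the routes. Conversely, some networks fail at utilization $(\log n)^{-1/2+o(1)}$.

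The proof rests on a structure theorem. The directed links of any full-duplex network can be partitioned into daisy chains, independently of the traffic, so that every feasible traffic can be rerouted with polylogarithmic congestion and polylogarithmically many changes of chain. We prove that this partition exists, but do not claim to find it in polynomial time. Given the partition, routes and schedules can be computed in randomized polynomial time.
\end{abstract}

\section{Introduction}

Time-Sensitive Networking (TSN) lets an Ethernet network carry periodic control traffic according to a precomputed timetable; see \cite{survey} for a survey. The simplest timetables are the \emph{no-wait} schedules studied by D\"urr and Nayak \cite{DN}, in which a frame moves at every step from its injection to its delivery. They need no queues. The basic question is how much capacity is lost by using them.

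Li, Liu, Liu and Wang \cite{LLLW} showed that nothing is lost on a daisy chain when forwarding times are equal and periods are powers of two. There, a no-wait schedule exists exactly when no link is overloaded. They left other topologies for future work. If routes are prescribed, a general network can lose a polynomial factor (see \cite{direct} and Theorem~\ref{thm:lower}). A central controller can also choose the routes, however. We ask whether this freedom makes no-wait scheduling nearly lossless on \emph{every} topology.

Three lines of earlier work bear on this question. With buffers, packets can be delivered in time linear in congestion plus dilation \cite{LMR}. Without buffers, Busch, Magdon-Ismail and Mavronicolas \cite{universal} lose only a polylogarithmic factor on every network, but their packets imitate waiting by circulating and revisiting nodes. Good schedules with neither waiting nor loops are known for particular topologies, such as trees, meshes and hypercubes \cite{direct}. Finally, Chuzhoy and Li \cite{CL} route a polylogarithmic fraction of a fractionally feasible set of requests with congestion two.

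A disjoint-paths algorithm does not answer our question, even if it has no congestion at all. To serve all streams, one would alternate between several path systems and drain the network at each change. Draining may take $n$ steps, which is too long for a stream with a short period. We are not aware of an earlier subpolynomial bound on the loss for general networks and general periods.

\medskip\noindent\textbf{Our Contribution.}
We work with full-duplex links, unit forwarding times and one simple route per stream. The utilization $u(\cS)$ of a set of streams is defined in Section~\ref{sec:model}. It is at most the utilization of the busiest link under any choice of routes, and $u(\cS)\le1$ is necessary even with unlimited buffers.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that, on every connected full-duplex network with $n$ nodes, every set of streams $\cS$ with $u(\cS)\le(\log 2n)^{-c}$ has a no-wait schedule on suitably chosen simple routes.
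\end{theorem}

The theorem fails for every $c<1/2$ (Theorem~\ref{thm:lower}). Our value of $c$ is large, and the routes need not be shortest paths. We deduce Theorem~\ref{thm:main} from a statement that does not mention time. A \emph{chain} is a directed simple path, and a \emph{segment} is a subpath of a chain.

\begin{theorem}\label{thm:chains}
The directed links of every connected full-duplex network with $n$ nodes can be partitioned into chains with the following property, for some $\kappa=(\log 2n)^{O(1)}$. Every multicommodity flow of load at most $1$ can be rerouted, with load at most $\kappa$, on simple paths that consist of at most $\kappa$ segments each.
\end{theorem}

The heavy paths of a tree and the rows and columns of a mesh are the examples to keep in mind. In general, one partition must serve local and global traffic together, although a link can belong to only one chain in each direction.

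Our approach is to cut the network recursively into parts with polylogarithmic boundaries. By the polynomial grid theorem \cite{CC}, a well-linked full-duplex part behaves like a small crossbar. We assemble parts into expanders that are highly connected to one another. This leaves room for disjoint ``express lines'' at all distance scales. Each part is crossed by so few lines that they can be moved out of the way when the recursion enters it.

Several ingredients come from work on disjoint paths. Splitting a highly connected graph into random copies and playing the cut-matching game in them is due to Rao and Zhou \cite{RZ}. Contracting clusters with small boundaries follows Andrews \cite{Andrews} and Chuzhoy and Li \cite{CL}. Rerouting paths by a stable matching is due to Conforti, Hassin and Ravi \cite{CHR}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:model} describes the model. Section~\ref{sec:notation} lists our tools and reduces both theorems to finding a suitable Euler tour. Section~\ref{sec:design} constructs the tour. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:conclusion} concludes.

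\section{System Model}\label{sec:model}

The network is a connected simple graph $G$ with $n\ge2$ nodes. Each edge provides two opposite \emph{arcs}, one for each egress port. Every node can forward frames and can use all its ports at once. As in \cite{LLLW}, forwarding a frame along an arc takes one time slot.

A stream $s$ has a source, a different destination, and an integer period $p_s$. A \emph{no-wait schedule} gives each stream a simple path from its source to its destination and a set of injection slots. A frame injected in slot $\tau$ occupies the $j$-th arc of its path in slot $\tau+j-1$. We require that
\begin{itemize}
\item[(i)] no arc is occupied by two frames in the same slot, and
\item[(ii)] every $p_s$ consecutive slots contain an injection slot of $s$.
\end{itemize}
The model of \cite{LLLW} asks for one injection in each window $[(i-1)p_s+1,ip_s]$. Condition (ii) provides this for any release offsets, by leaving surplus slots unused. The injections need not be equally spaced, and the cycle of the schedule need not equal the hyperperiod.

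The \emph{utilization} $u(\cS)$ is the least $u$ such that every rate $1/p_s$ is at most $u$ and the rates can be routed fractionally with at most $u$ on each arc.

\section{Notations and Mathematical Modeling}\label{sec:notation}

\subsection{Notations}

Logarithms are binary, and $\pl$ denotes a quantity bounded by a fixed power of $\log2n$. In a graph $Y$, let $d_Y(U)$ be the number of edges leaving a node set $U$. Given node weights $\mu$, we call $U$ \emph{light} if $\mu(U)\le\mu(Y)/2$. We call $Y$ \emph{$\alpha$-linked} for $\mu$ if $d_Y(U)\ge\alpha\mu(U)$ for every light $U$.

A \emph{traffic} is a finite family of weighted walks. Its \emph{load} is the largest total weight on an arc. To \emph{reroute} it is to split the weight of each walk among walks with the same ends. A \emph{trail} is a walk that repeats no arc. A \emph{tour} is a closed trail that uses every arc of $G$, and a \emph{ride} is a contiguous piece of the tour.

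We use the following published results.
\begin{itemize}
\item[(T1)] \emph{Grids} \cite{CC}. There is a polynomial $g$ such that every graph of treewidth at least $g(N)$ has an $N\times N$ grid minor.

\item[(T2)] \emph{Hierarchies} \cite{Racke,BKR}. The vertex set of a connected multigraph with $N$ edges can be partitioned recursively into \emph{districts}, down to single vertices and with depth $O(\log N)$, so that the following holds. For a non-leaf district $C$ and $v\in C$, let $w_C(v)$ count the edges at $v$ that leave the child of $C$ containing $v$. Then the subgraph induced by $C$ is $(\log 2N)^{-O(1)}$-linked for $w_C$.

\item[(T3)] \emph{Cut-matching} \cite{KRV}. On an even number $N$ of vertices, one can adaptively name $O(\log^2N)$ bisections so that, whichever perfect matching across each is returned, the union of the matchings has edge expansion $\Omega(1)$.

\item[(T4)] \emph{Cut counting} \cite{Karger}. A $\lambda$-edge-connected multigraph on at most $n$ vertices has $n^{O(x)}$ cuts of size at most $x\lambda$. If its edges are sampled independently with probability $p$, and $p\lambda/\log n$ exceeds a large constant, then with high probability every cut is within a factor $2$ of its expected size.

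\item[(T5)] \emph{Random walks} \cite{Chung1,Chung2}. Consider an Eulerian digraph with $N$ arcs and conductance $\phi$; loops are allowed. After $T=O(\phi^{-2}\log N)$ steps from any start, the lazy random walk has at least half the stationary probability at every vertex. Also, suppose that in an undirected graph with $N$ edges, every subset $U$ of a set $W$ has $d(U)\ge\phi\vol(U)$, where $\vol$ is the sum of degrees. Then the lazy walk leaves $W$ within $O(\phi^{-2}\log N)$ steps with probability at least $1-N^{-3}$.

\item[(T6)] \emph{Independent transversals} \cite{Haxell}. If the vertices of a graph of maximum degree $D$ are partitioned into classes of size at least $2D$, then some independent set meets every class.

\item[(T7)] \emph{Grouping} \cite{CKS}, \cite[Theorem 2]{CL}. If at least $r$ tokens lie on the nodes of a connected graph, they can be divided into groups of $r$ to $3r$ tokens that are spanned by edge-disjoint trees.
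\end{itemize}

In the first setting of (T5), the \emph{two-walk route} from $u$ to $v$ is the following version of Valiant's routing \cite{Valiant}. Draw $z$ from the stationary distribution. Take a $T$-step walk from $u$ and a $T$-step reverse walk from $v$, both conditioned to end at $z$, and join them. Any event concerning one half has at most twice its unconditioned probability. By stationarity, if each vertex sends and receives at most $x$ times its degree, two-walk routes have load $O(xT)$.

\subsection{Recasting no-wait scheduling as the choice of a tour}

Two frames that travel along the same chain keep a constant time difference. A pair of overlapping segments therefore forbids only one relative injection time, however long the overlap is. We combine this observation with the degeneracy argument for multiple-interval graphs \cite{Gyarfas}.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:chains}]
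Let $D=\lceil C\log2n\rceil$ for a large constant $C$. Take $\kappa$ to be an integer, and put $b=2\kappa D+1$ and $u_0=1/(10b\kappa)$. Suppose that $u(\cS)\le u_0$.

Replace $p_s$ by the largest power of two $q_s\le p_s/2$, so that $q_s\ge2b$. Let $Q$ be the power of two in $[n^2/u_0,2n^2/u_0)$. Streams with $q_s>Q$ and the same ends are merged into carrier streams of period $Q$, where $s$ receives every $(q_s/Q)$-th frame of its carrier. Packing in increasing order of $q_s$ fills all but one carrier for each pair of ends. Now all periods divide $Q$, and the rates have a fractional routing of load at most $5u_0$. Theorem~\ref{thm:chains} turns it into one of load at most $5\kappa u_0$ on paths with at most $\kappa$ segments.

Each stream independently picks a path from this routing and a uniformly random phase modulo its period. This defines nominal frames in time modulo $Q$. Fix an arc and $2b-1$ consecutive slots. Each stream has at most one nominal frame there, and the expected total is at most $2b\cdot5\kappa u_0=1$. By the Chernoff bound, with high probability all these totals are at most $D$.

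We now delay each frame by a value in $\{0,\dots,b-1\}$. Call two segments of different frames \emph{close} if they share an arc and their nominal times on it differ by less than $b$. Only close segments can collide. In every close pair, one segment contains the first arc of the other. So any $N$ frames contain at most $N\kappa D$ close pairs, and one of these frames is in at most $2\kappa D<b$ of them. Remove such frames one at a time and choose their delays in reverse order. Each close pair excludes at most one delay, so a choice always exists.

Consecutive injection slots of $s$ are less than $q_s+b\le p_s$ apart, as required.
\end{proof}

Given the chains, this proof is a randomized polynomial-time algorithm. The fractional routing is found by a linear program on a layered graph that counts segments.

It is convenient to construct a single tour in place of many chains. The next theorem is the technical core of the paper.

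\begin{theorem}\label{thm:tour}
Every connected graph on $n$ nodes has a tour such that every traffic of load at most $1$ can be rerouted, with load $\pl$, on walks made of $\pl$ rides.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:chains} from Theorem~\ref{thm:tour}]
Split the tour into two halves. Erase the loops of each half, and make the remaining simple path a chain. The erased pieces are disjoint closed subtrails; treat each of them recursively in the same way. The recursion has depth $O(\log n)$ and partitions the arcs.

A prefix of a trail in the recursion can be shortened to at most two segments followed by a prefix of one erased piece. So it shortens to $O(\log n)$ segments, and the same holds for suffixes. A general subtrail either lies in one erased piece, or shortens to a suffix of one, at most two segments, and a prefix of another. Hence every ride shortens to $O(\log n)$ segments that use only its own arcs.

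Finally, if a concatenation of segments repeats a node, delete the closed walk between the two visits. This increases neither the load nor the number of segments.
\end{proof}

\section{Design of the Tour}\label{sec:design}

We may assume that $G$ has maximum degree at most four. To see this, replace each node of degree $d>4$ by a $d\times d$ grid, attaching its edges to distinct nodes of the top row. Traffic that enters at column $i$ and leaves at column $j$ is sent through row $j$, which keeps the load at most $1$. Traffic that starts or ends at the node does so at the attachment point of its first or last edge. Deleting the grid arcs from a tour or ride of the new graph gives a tour or ride of $G$. The number of nodes grows only polynomially.

\subsection{Baby case: travel inside a set with a small boundary}

Inside a connected set with few boundary edges, every tour works.

\begin{lemma}\label{lem:local}
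Fix a tour. If $G[X]$ is connected and $d_G(X)=b$, then any two nodes of $X$ are joined by a trail in $G[X]$ made of at most $2(b+1)$ rides.
\end{lemma}
\begin{proof}
The arcs of $G[X]$ form at most $b+1$ maximal rides. In-degree equals out-degree in $G[X]$, so as many of these rides start at each node as end there. They can therefore be joined into closed trails. Take a shortest sequence of intersecting closed trails that leads from one given node to the other, and go part of the way around each. A closed trail made of $r$ rides contributes at most $r+1$ rides.
\end{proof}

We call such a trail a \emph{local move} in $X$. Local moves suffice when only $\pl$ traffic has to cross $X$. For heavier traffic we will lay trails in advance, and then build the tour around them with the heavy--light idea of \cite{ST}.

\begin{lemma}\label{lem:splice}
For any arc-disjoint trails, open or closed, there is a tour with the following property. Every traffic of load $x$ on subtrails of these trails can be rerouted with load $O(x\log n)$ and at most three rides per walk.
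\end{lemma}
\begin{proof}
Replace each given trail by one arc, decompose the resulting balanced digraph into cycles, and expand again. This partitions the arcs into closed trails, and each given trail is contiguous in one of them. Arrange the closed trails in a rooted tree in which each shares a node with its parent. Start each child at that node and insert it into its parent there. The result is a tour.

In each closed trail, call a child with the most descendants heavy. Cut a subtrail at the start of its closed trail and at the insertion point of the heavy child. Each of the resulting pieces becomes a ride, which also passes through the subtrees inserted within it. An arc lies below $O(\log n)$ non-heavy insertions, and each adds at most $x$ to its load.
\end{proof}

\subsection{A well-linked subnetwork is a crossbar}

In a full-duplex grid, one path can cross another by moving briefly against its direction. We use this to connect prescribed pairs of \emph{ports}, which are tokens placed on nodes, at most four on each.

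\begin{lemma}\label{lem:crossbar}
Let $X$ be a connected graph of maximum degree at most four that is $\alpha$-linked for its ports, where $0<\alpha\le1$, and let $k\ge1$. The ports can be divided into groups of size at most $\Lambda=(2k/\alpha)^{O(1)}$ with the following property. Any $k$ or fewer ordered pairs of distinct ports, no two pairs using the same group, can be joined by arc-disjoint directed paths in $X$.
\end{lemma}
\begin{proof}
Put $\sigma=2k$ and $s=4k$, and let $r=\Lambda/3$ be a sufficiently large polynomial in $k/\alpha$. If there are fewer than $r$ ports, use a single group; then there is at most one pair to join. Otherwise form groups by (T7). Since $r>s/\alpha$, no group tree lies inside a light set with at most $s$ boundary edges.

\emph{Finding a grid.}
Partition $X$ into as few connected light \emph{cells} with at most $s$ boundary edges as possible; single nodes qualify. We claim that a light set with at most $s$ boundary edges contains at most $2s$ cells. Let $A$ be the union of the cells it contains, and let $U\supseteq A$ be a light set minimizing $d_X(U)$. For any cell $P\not\subseteq U$,
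\[
d_X(P\setminus U)+d_X(U\setminus P)\le d_X(P)+d_X(U).
\]
As $U\setminus P\supseteq A$, we get $d_X(P\setminus U)\le s$. So we may replace the cells that meet $U$ by the components of $U$ and of the sets $P\setminus U$. There are at most $s$ components of each kind, and the claim follows by minimality.

Contract the cells, and let $w$ be the treewidth of the result. Some $w+1$ or fewer cells separate the rest into light components, so $X$ has at most $2(w+1)s/\alpha$ ports. By (T1), the contracted graph has an $N\times N$ grid minor, where $N>2s$ is any prescribed polynomial in $k$ if $r$ is large enough. View its rows and columns as connected subgraphs of $X$. Each contains more than $2s$ cells. Hence
\begin{equation}\label{eq:grid}
\text{a light set with at most $s$ boundary edges meets at most $s$ rows and $s$ columns.}
\end{equation}

\emph{Leaving the bottlenecks.}
Let $S$ be the multiset of nodes carrying the given ports. Choose a light $U_0$ minimizing $d_X(U_0)-|S\cap U_0|$. Comparison with the empty set gives $d_X(U_0)\le\sigma$.

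Move each port in $U_0$ along its group tree until it first leaves $U_0$. If both ports of a pair are in one group, move them towards each other; if the tree path between them stays in $U_0$, it joins the pair and we are finished with it. These moves are edge-disjoint. Let $S'$ be the multiset of positions of the $h$ remaining pairs in $Y=X-U_0$, and assume $h\ge1$.

By the choice of $U_0$, we have $d_Y(U)\ge|S'\cap U|$ whenever $U\subseteq Y$ and $U_0\cup U$ is light. By \eqref{eq:grid}, a contiguous subgrid of side at least $N/(s+1)-1$ avoids $U_0$. From now on, rows and columns refer to this subgrid. Applying \eqref{eq:grid} to the complement of $U_0\cup U$ shows that
\begin{equation}\label{eq:big}
d_Y(U)<|S'\cap U|\quad\Longrightarrow\quad U\text{ contains all but at most $s$ columns.}
\end{equation}

\emph{Reaching an unused box.}
Divide the rows into \emph{bands} of $2h$ consecutive rows. The last $h(4h+1)$ columns of a band form its \emph{box}, and the other columns form the \emph{margin}. We take $N$ large enough that there are more than $(\sigma+1)^3$ bands and more than $s$ margin columns. Each row of a band enters the box by one edge, whose outer end we call a \emph{gate}. The \emph{box edges} are these $2h$ edges and the edges inside the box.

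Let $T_i$ be the set of gates of band $i$, and let $d_i(U)$ count the edges of $Y$ leaving $U$ that are not box edges of band $i$. If $U$ contains a margin column, then each row of band $i$ either has its gate in $U$ or has a margin edge leaving $U$. Therefore
\begin{equation}\label{eq:gates}
U\text{ contains a margin column}\quad\Longrightarrow\quad d_i(U)+|T_i\cap U|\ge2h.
\end{equation}
By \eqref{eq:big}, \eqref{eq:gates} and Menger's theorem, for every $j$ there are edge-disjoint paths in $Y$ matching $S'$ to $T_j$. Fix such paths for $j=1,\dots,\sigma+1$. Mark the first $\sigma$ bands met by each of them, and let $i$ be an unmarked band.

We claim that $S'$ can be matched to $T_i$ by edge-disjoint paths avoiding the box edges of band $i$. Otherwise some $U$ satisfies $d_i(U)+|T_i\cap U|<|S'\cap U|$. Then $U$ splits fewer than $\sigma$ margin columns and fewer than $\sigma$ rows outside band $i$. Rows meet columns, so the unsplit ones all lie on the same side, and by \eqref{eq:gates} they lie outside $U$. Thus $U$ meets fewer than $\sigma$ other bands, and it misses some band $j\le\sigma+1$. The $|S'\cap U|$ paths to $T_j$ that start in $U$ must leave it, so one of them first leaves by a box edge of band $i$. That path marks band $i$, a contradiction.

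\emph{Routing in the box.}
In each row of the box, fix a path that starts at the gate and passes through the branch sets in order. Direct it rightwards if the gate received a source, and leftwards otherwise. In every column, consecutive row paths are joined by a rung inside their two branch sets.

Give each pair its own strip of $4h+1$ columns. Its path follows the source row to the middle of the strip, moves by rungs to the destination row, and follows that row to its gate. On each intermediate row it shifts by one column \emph{against} the direction of that row. Successive rungs lie in different columns, and the shifts use only reverse arcs of row paths. So these paths are arc-disjoint.
\end{proof}

\subsection{General case}

The construction has a parameter $K=\pl$, which is fixed last. It also uses $L$, a sufficiently large power of $\log2n$ that \emph{does not depend on $K$}.

\subsubsection*{Step 1: Clusters and parts}

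Put $\beta=\log8n$ and $\alpha=1/(10\beta)$. We define a tree of connected node sets, called \emph{clusters}, with root $V(G)$. Let $Z$ be a cluster with $|Z|\ge2$, and write $d$ for $d_{G[Z]}$. Among the partitions of $Z$ into sets $X$ with $|X|\le|Z|/2$ and $d(X)\le K$, choose one that minimizes
\[
\sum_X d(X)\log(2d(X)).
\]
Its members are the \emph{parts} of $Z$, and they are the children of $Z$ in the tree. The \emph{ports} of a part are the ends in it of the edges to other parts of $Z$. Let $\hG$ be the multigraph obtained from $G[Z]$ by contracting the parts. Volumes are taken in $\hG$.

\begin{lemma}\label{lem:parts}
Every part is connected and $\alpha$-linked for its ports. Every set $U$ of parts, with complement $\overline U$, satisfies
\begin{equation}\label{eq:sse}
d(U)\ge\min\{K,\vol(U),\vol(\overline U)\}/\beta .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that a part with $D$ ports has a cut of $c<\alpha a$ edges with $a\le D/2$ ports on one side. The two sides have at most $0.55D$ and at most $D$ boundary edges. Splitting the part lowers the objective by at least $0.8a-2c\beta>0$, which is impossible. Every component of a part has a port, so parts are also connected.

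For \eqref{eq:sse}, we may assume that $U$ contains at most $|Z|/2$ nodes of $G$ and that $d(U)\le K$. Merging the parts of $U$ does not lower the objective, so $\vol(U)\le\beta d(U)$.
\end{proof}

The tree has depth at most $\beta$, and so every cluster has at most $K\beta$ boundary edges in $G$. Call $Z$ \emph{thick} if $\hG$ has volume at least $2K$, and \emph{thin} otherwise. In Steps 2--4 we fix a thick cluster.

\subsubsection*{Step 2: Regions and corridors}

Put $\phi=1/(4\beta^2)$. A set $Q$ of parts is \emph{expanding} if $\hG[Q]$ is $\phi$-linked for the degrees in $\hG$. Choose a maximal family of disjoint expanding sets of volume at least $K$, and call them \emph{regions}. Parts outside the regions are \emph{loose}. A \emph{site} is a region or a loose part. For random walks in a region, we treat the edges leaving it as loops.

Every set $U$ of loose parts satisfies
\begin{equation}\label{eq:loose}
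d(U)\ge\vol(U)/(2\beta).
\end{equation}
Indeed, split $U$ along violating cuts until all pieces are expanding. Charging each cut to its side of smaller volume shows that at most $\phi\beta\vol(U)$ edges are cut. By maximality every piece has volume less than $K$. Summing \eqref{eq:sse} over the pieces gives $d(U)+2\phi\beta\vol(U)\ge\vol(U)/\beta$, which is \eqref{eq:loose}. In particular, a region exists.

Each edge $e$ of $\hG$ with a loose end receives a \emph{home walk}. If the other end of $e$ is in a region, the walk is just $e$. Otherwise it is $e$ followed by an independent lazy random walk, stopped on reaching a region. The region reached is the \emph{home} of $e$. By \eqref{eq:loose}, (T5), stationarity and the Chernoff bound, we can fix these walks so that their lengths and their number on any edge are $O(\beta^3)$.

We define a multigraph $H$ on the regions. Its edges, called \emph{corridors}, are paths of $\hG$ whose inner vertices are loose parts. Every edge between two different regions is a corridor. In addition, for each loose part, take a bounded-degree graph of constant edge expansion whose vertices are the edges at that part. For each adjacent pair $e,f$ with different homes, add a corridor between these homes inside the union of the two home walks.

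Consider a walk in $G[Z]$ between different parts. Its \emph{initial home} is the region containing its first part if there is one, and otherwise the home of its first edge in $\hG$. Its \emph{final home} is defined symmetrically.

\begin{lemma}\label{lem:H}
The following statements hold.
\begin{itemize}
\item[(a)] Home walks and corridors have at most $L$ edges, and each edge of $\hG$ lies on at most $L$ of them.
\item[(b)] Each site induces a connected subgraph of $G$ that is $(1/L)$-linked for the ports of its parts.
\item[(c)] Every cut of $H$ has at least $K/L$ corridors.
\item[(d)] In a traffic of load $x$ in $G[Z]$, the walks whose homes are separated by a cut of $c$ corridors have total weight at most $Lxc$.
\end{itemize}
\end{lemma}
\begin{proof}
Statement (a) follows from the construction. For (b), consider a cut of $c$ edges inside a region. Assign each part to the side containing most of its ports. At most $c/\alpha$ ports are on the wrong side, so at most $2c/\alpha$ edges join oppositely assigned parts. One side of the cut thus has at most $3c/(\alpha\phi)$ ports. Loose parts are covered by Lemma~\ref{lem:parts}.

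Now fix a cut of $H$ with $c$ corridors. Label the parts of each region by the side of that region. Label each edge with a loose end by the side of its home, and each loose part by the majority label of its edges. Call an edge \emph{split} if the labels on it and on its two ends are not all equal. By the expansion of the auxiliary graphs, there are $O(c)$ split edges. Both label classes have volume at least $K$, so \eqref{eq:sse} gives (c). Every walk counted in (d) uses a split edge, which gives (d).
\end{proof}

\subsubsection*{Step 3: Selecting corridors}

Put
\[
t_0=L^8,\qquad t=L^9,\qquad k=L^{24},\qquad \theta=L^{-3},
\]
taking $L$ to be an integer. Apply Lemma~\ref{lem:crossbar} with this $k$ to every part, and let $\Lambda=\pl$ bound the group sizes. Finally, set
\[
\Delta=2\Lambda L^8,\qquad K=(\Delta L)^{30},\qquad p_0=\frac1{2\Delta},\qquad p=\frac{L^4}{p_0K}.
\]
A walk in $\hG$ \emph{touches} a group if it uses an edge with a port in that group.

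We will color some corridors. For each possible depth in (T2) there is one \emph{ring} color and $O(\log^2n)$ \emph{matching} colors. All of these are called \emph{ordinary}. There is one more color, called \emph{reserved}.

\begin{lemma}\label{lem:select}
There are a spanning subgraph $H'$ of $H$, districts for $H'$ as in (T2), and a coloring of some corridors of $H'$, such that the following hold.
\begin{itemize}
\item[(a)] $H'$ contains at least a $p_0/4$ fraction of every cut of $H$. Every cut of $H$ has at least $t^2L^3/8$ reserved corridors.
\item[(b)] A cut of size $c$ in the subgraph of $H'$ induced by a district has between $4$ and $2pc$ corridors of each ring color, and at least $6pc$ of each matching color.
\item[(c)] No two colored corridors touch the same group. Each loose part lies on at most $t_0$ ordinary corridors and at most $k$ colored corridors.
\item[(d)] Take disjoint pairs of corridors ending in a region $Q$: any number of ordinary pairs and at most $2t$ reserved pairs. The pairs can be joined by simple paths in $\hG[Q]$ so that no group in $Q$ is touched by two pairs, counting their corridors and paths, and each part lies on at most $t_0$ ordinary paths.
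\end{itemize}
\end{lemma}
\begin{proof}
From each end of a corridor $e$, start a $T$-step lazy walk in the region at that end, with $T$ as in (T5). For a group $\gamma$, let $q(e,\gamma)$ be the expected number of the three objects, namely $e$ and its two walks, that touch $\gamma$. For a part $X$, define $q(e,X)$ in the same way using visits to $X$. The bounds of Step 2 and stationarity give, for large enough $L$,
\begin{equation}\label{eq:q}
\sum_\gamma q(e,\gamma)\le L,\qquad \sum_e q(e,\gamma)\le\Lambda L,\qquad \sum_e q(e,X)\le KL.
\end{equation}
Call $\gamma$ \emph{critical} for $e$ if $q(e,\gamma)\ge\theta$. Let $a(e,f)$ be the sum of $q(e,\gamma)$ over the groups critical for $f$. By \eqref{eq:q}, all row and column sums of $a$ are at most $\Lambda L^2/\theta$. Say that distinct corridors $e,f$ \emph{conflict} if $a(e,f)\ge\theta$ or $a(f,e)\ge\theta$. A corridor conflicts with at most $\Delta$ others. Two corridors with a common critical group conflict.

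\emph{Choosing $H'$.}
Mark each corridor independently with probability $p_0$. Let $H'$ consist of the marked corridors that conflict with no marked corridor. Each corridor is kept with probability at least $p_0/2$. The number kept in a cut of size $c$ depends on at most $c(\Delta+1)$ marks, and each mark changes it by at most $\Delta+1$. By the bounded-differences inequality, it is below $p_0c/4$ with probability $\exp(-\Omega(c/\Delta^5))$. Lemma~\ref{lem:H}(c) and cut counting now give the first statement of (a) with high probability.

So $H'$ has edge connectivity at least $\lambda=p_0K/(4L)$. If $U$ is a nonempty proper subset of a district $C$ and is light for $w_C$, then
\[
\lambda\le d_{H'[C]}(U)+w_C(U)\le(1+L)\,d_{H'[C]}(U).
\]
Thus every non-leaf district has edge connectivity at least $p_0K/(8L^2)$.

\emph{Coloring.}
Give each marked corridor at most one color, independently. Each ring color has probability $p$, each matching color $12p$, and the reserved color $t^2p$. Erase the colors outside $H'$. By (T4), statement (b) and the rest of (a) hold with high probability.

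Before erasure, corridors are independently ordinary with probability at most $L^5/K$, and reserved with probability $t^2L^4/K$. By \eqref{eq:q} and the Chernoff bound, with high probability every part $X$ satisfies
\begin{equation}\label{eq:partload}
\sum_{e\text{ ordinary}}q(e,X)\le2L^6,\qquad \sum_{e\text{ reserved}}q(e,X)\le2t^2L^5 .
\end{equation}
Likewise, every colored corridor $e$ and every group $\gamma$ satisfy
\begin{equation}\label{eq:small}
\sum_{f\ne e\text{ colored}}a(e,f)\le\theta L,\qquad
\sum_{\substack{f\text{ colored}\\ \gamma\text{ not critical for }f}}q(f,\gamma)\le\theta L.
\end{equation}
Here each sum is dominated by a sum of independent terms smaller than $\theta$, with mean at most $\theta$. Fix an outcome with all these properties. A group touched by a corridor is critical for it, so (c) follows.

\emph{Joining pairs.}
For a pair $e,f$ in (d), draw a two-walk route between their ends and shorten it to a simple path. Together with $e$ and $f$, it touches a group $\gamma$ of $Q$ with probability at most $2q(e,\gamma)+2q(f,\gamma)$. Condition on touching no group that is critical for any other colored corridor. By \eqref{eq:small} this event has probability at least $1/2$. An ordinary pair also draws, at each part on its path, one of $t_0$ tickets belonging to that part.

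Two outcomes for different pairs \emph{clash} if they share a group or a ticket. An outcome involves at most $L$ groups and $L$ parts. By \eqref{eq:partload} and \eqref{eq:small}, the total probability of the outcomes that clash with it, summed over all other pairs, is at most
\[
L\cdot4\theta L+L\cdot 8L^6/t_0=12/L\le1/2.
\]
All probabilities are rational. Replicate the outcomes in proportion to their probabilities and apply (T6). This selects one outcome per pair with no clash, proving (d).
\end{proof}

\subsubsection*{Step 4: Express lines}

\begin{lemma}\label{lem:lines}
There are directed trails in $H$, called lines, that use only ordinary corridors and use each at most once in total, with the following property. For any traffic of load $\pl$ between different parts of $Z$, the demands between the initial and final homes can be routed in $H$ with load $\pl$ and with $\pl$ subtrails of lines per walk.
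\end{lemma}
\begin{proof}
Each non-leaf district $C$ uses the colors of its depth, so different districts use different corridors. The ring color in $C$ is $4$-edge-connected. It therefore has a closed trail that visits every vertex and repeats no edge \cite{Jaeger}. Direct this trail, and call it the \emph{ring} of $C$.

Place $w_C(v)$ tokens at one visit of the ring to each $v\in C$. With $r=\lceil L/p\rceil$, cut the ring into consecutive stretches of $r$ to $2r$ tokens. A stretch may have no edges, and we use a single stretch if there are fewer than $r$ tokens. Put two \emph{stations} at the start of each stretch.

Consider a cut of size $c$ in $H'[C]$ with light side $U$. At most $2pc$ stretches cross it, and at most $w_C(U)/r\le pc$ lie inside $U$. So $U$ contains at most $6pc$ stations. By Lemma~\ref{lem:select}(b) and Menger's theorem, each matching color can match the halves of any bisection of the stations by edge-disjoint paths.

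Play the game (T3) on the stations, using two new colors in each round to match the halves once in each direction. We obtain a regular digraph of conductance $\Omega(1/\log^2n)$ whose arcs are edge-disjoint paths. These paths and the rings are the lines.

To travel between two tokens of $C$, follow the ring to the next station, take a two-walk route to a station of the target stretch, and follow the ring again. This uses $\pl$ subtrails. It has load $\pl$ if every token sends and receives $\pl$ traffic.

We now route as in \cite{Racke}. For a demand from $Q$ to $Q'$, and each district $C$ containing exactly one of them, choose a uniformly random corridor of $H'$ leaving $C$. Its end in $C$ corresponds to a token of the parent of $C$, and also to a token of $C$ unless $C$ is a leaf. Visit these tokens in order, going up from $Q$ and then down to $Q'$. By Lemmas~\ref{lem:H}(d) and~\ref{lem:select}(a), each token handles $\pl$ traffic.
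\end{proof}

\subsubsection*{Step 5: Laying the lines of all clusters together}

Lines of a cluster pass through its parts, which may be thick clusters with lines of their own. We resolve this competition by giving up a few sites in each thick cluster, which we call \emph{exceptional}. A corridor is \emph{damaged} if it meets an exceptional site, possibly at an end. A \emph{track} is a maximal run of undamaged corridors in a line. To \emph{realize} a track is to choose a trail in $G[Z]$ that crosses the edges of its corridors in order.

\begin{lemma}\label{lem:lay}
One can choose $\pl$ exceptional sites in each thick cluster so that all tracks of all clusters are realized by pairwise arc-disjoint trails.
\end{lemma}
\begin{proof}
We process the clusters from the root downwards, doing nothing at thin clusters. A realized track consists of arcs between parts, which never change, and simple paths inside parts, which we call \emph{passages}. A passage may be rerouted later, but it keeps its ends and stays in its part.

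We maintain that a cluster of depth $j$ is met by at most $jt_0\le t$ passages when its turn comes. Let $Z$ be a thick cluster, and call the passages that meet it \emph{old}. Only old passages use arcs of $G[Z]$. They may enter $Z$ many times.

Put $m=4t^2$ and $M=t^2L^3$. An old passage is \emph{long} if it visits more than $2M$ sites. Its \emph{head} and \emph{tail} are then its shortest prefix and shortest suffix that visit $M$ sites; these are disjoint. For any other old passage, the head and the tail are two copies of the whole passage.

Declare all sites visited by heads and tails exceptional. For each loose part among them, choose the home walk of one of its edges, and declare the sites on that walk exceptional too. This gives $\pl$ exceptional sites. If all regions are exceptional, there are no tracks, and we change nothing. Otherwise fix a non-exceptional region $Q_0$.

Form a multigraph $\Gamma$ as follows. Start with the subgraph of $G[Z]$ induced by the exceptional sites. Add one vertex for each other region. Then add the remaining edges of the reserved corridors, suppressing non-exceptional loose parts separately on each corridor. A \emph{spoke} of a head or tail is an edge of it, followed by a simple path in $\Gamma$ to $Q_0$ that does not reuse this edge.

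\begin{claim}\label{claim:spokes}
There is an edge-disjoint family containing $2t$ spokes of every head and every tail of a long passage.
\end{claim}
\begin{proof}
At most $m$ spokes are required. By the max-flow min-cut theorem, it suffices to show that no set $F$ of fewer than $m$ edges meets all spokes of one such head or tail $A$.

Suppose that $F$ does. Let $U$ be the set of vertices that cannot reach $Q_0$ in $\Gamma-F$. Then $d_\Gamma(U)<m$, and $U$ contains every node of $A$ in $Z$ that is not an end of an edge of $F$. Sites are connected, so at least $M-3m$ sites visited by $A$ lie entirely in $U$.

Assign each exceptional site to the side of the cut containing most of its ports. By Lemma~\ref{lem:H}(b), at most $Lm$ ports are on the wrong side. So at most $(L+1)m$ edges of $\Gamma$ join sites assigned to opposite sides. Reserved corridors are edge-disjoint, and every cut of $H$ has more than $(L+1)m$ of them. Hence all regions are assigned to the side of $Q_0$.

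The $M-3m$ sites above are therefore loose parts. The home walk chosen for each of them uses one of those $(L+1)m$ edges. A home walk is chosen by at most two parts, so Lemma~\ref{lem:H}(a) gives $M-3m\le2L(L+1)m$. This is false for large $L$.
\end{proof}

Form a bipartite multigraph with all heads and tails on one side and these spokes on the other. It has one edge for each network edge that a head or tail shares with a spoke, in either direction. A head prefers earlier edges, and a tail prefers later edges. A spoke prefers edges closer to $Q_0$, breaking ties arbitrarily. Take a stable matching. There are at most $2t$ heads and tails in total, so those of long passages are all matched.

Suppose that the head and the tail of a passage are both matched, and that the head is matched at the earlier edge. Then reroute the passage as follows. It follows its head to the matched edge, continues along that spoke to $Q_0$, returns along the spoke matched to its tail, and finishes along the tail. On the two matched edges it needs only arcs that it used before. Leave all other passages unchanged.

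These walks are arc-disjoint. Indeed, let $e$ lie on a spoke strictly after its matched edge. By stability, every head containing $e$ is matched before $e$, and every tail containing $e$ is matched after $e$. So any old passage that used $e$ has been rerouted, and $e$ lay in its discarded portion.

The old passages now meet non-exceptional sites only along spokes. In each non-exceptional region, the spokes specify at most $2t$ pairs of reserved corridors, and the tracks specify pairs of ordinary corridors. Join all these pairs by Lemma~\ref{lem:select}(d). By Lemma~\ref{lem:select}(c),(d), every non-exceptional part must now connect at most $k$ pairs of ports, and no two pairs use the same group. Lemma~\ref{lem:crossbar} connects them by arc-disjoint paths. This completes the old passages, which we shorten to simple paths, and realizes the tracks of $Z$.

Each part of $Z$ receives at most $t_0$ new passages. An old passage still counts as one passage, and it gains no node or arc outside $Z$. The invariant is preserved.
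\end{proof}

\subsubsection*{Step 6: Routing the traffic}

\begin{proof}[Proof of Theorem~\ref{thm:tour}]
Apply Lemma~\ref{lem:splice} to the realized tracks. The resulting tour depends only on $G$.

Take a traffic of load at most $1$, ignoring walks whose ends coincide. Assign each walk to the smallest cluster $Z$ containing both its ends. The walks assigned to $Z$ that leave $Z$ have total weight at most $d_G(Z)\le K\beta$. Replace them by arbitrary paths in $G[Z]$. The traffic assigned to $Z$ now lies in $G[Z]$ and has load $\pl$.

If $Z$ is thin, each of its walks uses one of fewer than $2K$ arcs between parts. Their total weight is $\pl$, and we replace each by one local move in $Z$.

If $Z$ is thick, take the routes between homes given by Lemma~\ref{lem:lines}. For each exceptional region in turn, delete the portion of a route between its first and last visits to that region. Each route still consists of $\pl$ subtrails of lines, and it now uses at most two corridors at each exceptional region. An exceptional loose part lies on at most $t_0$ ordinary corridors. So each route consists of $\pl$ subtrails of tracks and $\pl$ damaged corridors.

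Connect the ends of the original walk to its homes by home walks, where needed. Connect consecutive pieces inside their common region by two-walk routes. Only $\pl$ traffic starts or ends a piece at any part, because degrees in $\hG$ are at most $K$ and Lemma~\ref{lem:H}(a) holds. So these connections have load $\pl$.

Subtrails of tracks are converted to rides by Lemma~\ref{lem:splice}. The rest of a route has $\pl$ edges of $\hG$. We cross each of these edges by a one-arc ride, and each part on the way by a local move.

Every cluster has $\pl$ boundary edges, so Lemma~\ref{lem:local} shows that each route consists of $\pl$ rides. The local moves in any one cluster have total weight $\pl$, and an arc lies in $O(\log n)$ clusters. The tracks are arc-disjoint and carry load $\pl$. Hence the total load is $\pl$.
\end{proof}

\section{Evaluation of the Bound}\label{sec:lower}

We show that a power of $\log n$ must be lost, and that the choice of routes is essential. The construction adapts the high-girth instances used for edge-disjoint paths \cite{ACGKTZ}. It is layered so that time shifts give no advantage.

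\begin{theorem}\label{thm:lower}
For infinitely many $n$ there is a connected $n$-node full-duplex network with the following property. For every sufficiently large $p$, some set $\cS$ of streams of period $p$ has $u(\cS)\le(\log n)^{-1/2+o(1)}$ and no no-wait schedule on simple routes. If routes are prescribed, the same holds with link utilization $O(n^{-1/2})$.
\end{theorem}
\begin{proof}
Let $F$ be a connected graph on $N$ vertices, properly edge-colored with $D$ colors. For each vertex $x$, take a \emph{canonical path} of $2D+1$ edges. Whenever $xy$ has color $i$, identify the $2i$-th edges of the paths of $x$ and $y$, with the same direction. This gives a network with at most $N(2D+2)$ nodes.

Between the ends of each canonical path, place streams of period $p$ and total rate $\rho$. The canonical routes have utilization at most $2\rho$. Frames injected in the same slot on canonical routes must belong to an independent set of $F$.

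If $F$ is complete and $D=N$, the canonical routes admit one frame per slot. So they require $\rho\le1/N=O(n^{-1/2})$, which proves the second statement.

For the first statement, let $F$ have maximum degree less than $D$, girth at least $D^2$, independence number $O(N\log D/D)$, and $N\le D^{O(D^2)}$. Such graphs come from the usual deletion argument (see \cite{Bollobas}). Take a random graph of average degree $D/4$ on $D^{2D^2}$ vertices, delete the vertices of high degree and those on short cycles, and keep a component with the smallest independence ratio. Vizing's theorem supplies the edge coloring.

Any set of fewer than $D^2$ vertices induces a forest in $F$, so the union of their canonical paths is a forest. The network therefore has girth at least $D^2$. Every simple non-canonical route then has at least $D^2-2D-1$ edges. As there are $O(ND)$ arcs, such routes carry $O(N/D)$ frames per slot on average. Canonical routes carry $O(N\log D/D)$. Thus a schedule requires $\rho=O(\log D/D)$, while $\log n=O(D^2\log D)$.
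\end{proof}

\section{Conclusion}\label{sec:conclusion}

With full-duplex links, equal forwarding times and free choice of simple routes, forbidding queues costs a polylogarithmic factor in utilization in the worst case over all topologies and periods. The reason is that every network can be divided into daisy chains between which frames seldom have to change. It remains open to find the best exponent, which is at least $1/2$. It also remains to construct the chains in polynomial time, and to keep routes close to their original lengths so that tight end-to-end deadlines can be met.

\end{document}
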